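# Spectral Norm Optimality of Local Search for Low Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far, in spectral norm, a local minimum of factorized matrix sensing can lie from the true matrix. With $m\gtrsim nr$ Gaussian measurements, noise level $\sigma$ and $r\le n^{1/3}$, every local minimum has error $O\big(\sigma\sqrt{n/m}+\sigma(nr/m)^{5/2}\big)$, whatever the nonzero eigenvalues of the true matrix. Both terms are attained. Thus order $nr^{5/4}$ measurements are necessary and sufficient for all local minima to reach the minimax rate.

## 1 Introduction

In matrix sensing one observes $y=\mathcal A(X^*)+w\in\mathbb R^m$. Here $X^*$ is an $n\times n$ positive semidefinite (PSD) matrix of rank at most $r$, and $w\sim N(0,\sigma^2I)$. The usual estimator runs local search on

$$f(U)=\|\mathcal A(UU^\top)-y\|^2,\qquad U\in\mathbb R^{n\times r}.\tag{1}$$

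Bhojanapalli, Neyshabur and Srebro [1] showed that, under restricted isometry, every local minimum of (1) is close to $X^*$ in Frobenius norm. The correct radius is of order $\sigma\sqrt{nr/m}$ [3, 4]. (The radius $20\sigma\sqrt{\log n/m}$ printed in [1, Theorem 3.1] is below the minimax bound of [2].)

A Frobenius bound allows the entire error to sit in one direction. Eigenvalues and eigenvectors are controlled by the spectral norm, whose minimax rate $\sigma\sqrt{n/m}$ is smaller by a factor $\sqrt r$. In this paper we find the spectral error of the worst local minimum for Gaussian measurements, up to absolute constants.

**Related Work.** Ge, Jin and Zheng [3] simplified the analysis of [1]. Zhang [4] and McRae and Zhang [5] obtained the sharp isometry threshold with optimal Frobenius error, and McRae [6] weakened the upper isometry assumption. In spectral norm these theorems give $\sigma\sqrt{nr/m}$ for (1). A short isometry argument, included in Section 4, improves this to $\sigma(\sqrt{n/m}+nr/m)$, which is optimal only when $m\gtrsim nr^2$. Xia's spectral bounds for convex estimators [7] also require $nr^2$ measurements. Stöger and Zhu [8] remove the quadratic dependence for noiseless gradient descent from a spectral initialization, but their result concerns one trajectory.

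Our proofs count critical points by the Kac–Rice formula, as in spin glass theory [9]. The papers [10, 11] use it to locate all local minima of empirical risks in a proportional limit. We treat determinants by concentration, as in [12], and Lemma B.1 is a quantitative form of the Marchenko–Pastur equation [16]. The new step in the upper bound is a finite-sample comparison of the Kac–Rice integral with that of PCA. The lower bound adapts the second moment method of Subag [13] and of Belius and Schmidt [14]. Boosting a second moment estimate by concentration is an idea of Frieze [15].

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. A scalar added to a matrix means that multiple of the identity. A GOE matrix is a standard Gaussian vector in the space $\mathbb S^n$ of symmetric matrices with the trace inner product. The letters $c,C$ denote positive absolute constants. Put

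$$\gamma=nr/m,\qquad \phi(b)=b-1-\log b,\qquad \psi_K(b)=\log|\det(b-K)|+m\phi(b).$$

## 2 Formulation and Assumptions

We assume $\mathcal A(X)_i=\langle A_i,X\rangle$, where the $A_i$ are GOE matrices, independent of each other and of $w$. Matrices with i.i.d. $N(0,1)$ entries give the same model.

**Definition 2.1.** The operator $\mathcal A$ has $(k,\delta)$-RIP if $\big|\frac1m\|\mathcal AX\|^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for all $X\in\mathbb S^n$ of rank at most $k$.

For $m\ge Cnr$, the following event $\mathcal G$ has probability at least $1-Ce^{-cn}$ (see [2]):

- $\mathcal A$ has $(4r,\delta)$-RIP with $\delta=C\sqrt\gamma\le1/10$;
- $\|\mathcal A^*w\|_2\le C\sigma\sqrt{mn}$ and $0.9m\sigma^2\le\|w\|^2\le1.1m\sigma^2$.

For $X=UU^\top$ write

$$E=X-X^*,\qquad \rho=y-\mathcal AX,\qquad G=\tfrac1m\mathcal A^*\rho.$$

Every local minimum is a *second order point*, meaning that

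$$GU=0,\qquad \tfrac1m\|\mathcal A(U\Delta^\top+\Delta U^\top)\|^2\ge2\langle G,\Delta\Delta^\top\rangle\quad\text{for all }\Delta.\tag{2}$$

Let $\mathcal M$ be the manifold of PSD matrices of rank $r$. Its dimension is $d=nr-r(r-1)/2$. Near $X=\operatorname{diag}(X_0,0)$ it has the chart

$$(\Delta,B)\mapsto\begin{pmatrix}X_0+\Delta&B^\top\\B&B(X_0+\Delta)^{-1}B^\top\end{pmatrix}.\tag{3}$$

Let $T$ be the tangent space at $X$, and let $F(X)=\frac1{2m}\|y-\mathcal AX\|^2$. The point $X$ is critical for $F$ on $\mathcal M$ when $G\in T^\perp$. By (3), the Hessian is then

$$H=\tfrac1m(\mathcal A|_T)^*(\mathcal A|_T)-K,\qquad\langle\xi,K\xi\rangle=2\langle G,\xi X^+\xi\rangle.$$

The nonzero eigenvalues of $K$ are the nonzero ratios $\lambda_j(G)/\lambda_i(X)$ with $i\le r$. A second order point of rank $r$ has $H\succeq0$. A local minimum on $\mathcal M$ gives a local minimum of $f$.

We use Gaussian concentration and isoperimetry, Sudakov's inequality, and the fact that an $L$-Lipschitz scalar function acts $L$-Lipschitzly on $(\mathbb S^n,\|\cdot\|_F)$. We also use the following three results.

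**Rigidity [17].** Let $Z$ be GOE and let $\bar\lambda_j$ be the quantiles of the semicircle law on $[-1,1]$. With probability tending to one, $\sum_j(\lambda_j(Z)/\sqrt{2n}-\bar\lambda_j)^2\le1$.

**Kac–Rice formula [18].** Let $V$ be a vector field on a manifold, jointly smooth in the point $X$ and in Gaussian data. Let $\mathcal E_X$ be jointly measurable events. Suppose that, at the zeros where $\mathcal E_X$ holds, $V(X)$ is a submersion in the data. Then

$$\mathbb E\,\#\{X:V(X)=0,\ \mathcal E_X\}=\int p_{V(X)}(0)\,\mathbb E\big[|\det\nabla V(X)|\mathbf 1_{\mathcal E_X}\mid V(X)=0\big]\,dX.$$

This form follows from the coarea formula and Sard's theorem.

**Gordon's inequality [19].** Let $\Gamma\in\mathbb R^{m\times d}$, $g\in\mathbb R^m$ and $h\in\mathbb R^d$ be independent standard Gaussians. For a continuous function $\chi$ on the unit sphere,

$$\Pr\big(\exists\xi:\|\Gamma\xi\|<\chi(\xi)\big)\le2\Pr\big(\exists\xi:\|g\|\le\langle h,\xi\rangle+\chi(\xi)\big).$$

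## 3 Main Results

**Theorem 3.1.** Let $X^*\succeq0$ have rank at most $r$, where $r\le n^{1/3}$, and let $m\ge Cnr$. With probability at least $1-Ce^{-cn}$, every second order point of (1) satisfies

$$\|UU^\top-X^*\|_2\le C\sigma\left[\sqrt{\frac nm}+\Big(\frac{nr}m\Big)^{5/2}\right].$$

For arbitrary $r\le n$, the same holds with $\sqrt{nr/m}\,(r\log n/n)^{2/7}$ added inside the bracket.

The theorem needs no eigenvalue gap, signal strength, regularizer or knowledge of the exact rank. Neither of its two terms can be improved.

**Theorem 3.2.** Fix $r\ge2$, $\alpha\ge Cr$ and $\sigma>0$, and let $m=\lceil\alpha n\rceil$. There are deterministic rank one PSD matrices $X^*=X_n^*$ such that, with probability tending to one as $n\to\infty$, some local minimum of (1) satisfies

$$\|UU^\top-X^*\|_2\ge c\sigma\left[\sqrt{\frac nm}+\Big(\frac{nr}m\Big)^{5/2}\right].$$

The constant $c$ does not depend on $r$ or $\alpha$.

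**Sample requirement.** The ratio of the second term to the first is $(nr^{5/4}/m)^2$. So for $r\le n^{1/3}$ and $m\ge Cnr^{5/4}$, every local minimum has spectral error $O(\sigma\sqrt{n/m})$. The error has rank at most $2r$, so it also attains the minimax rate $\sigma r^{1/p}\sqrt{n/m}$ [7] in every Schatten $p$-norm. By Theorem 3.2, the exponent $5/4$ cannot be lowered.

## 4 Proof of the Upper Bound

We begin with what isometry alone provides. Part (a) is known [3].

**Lemma 4.1.** On $\mathcal G$, every second order point satisfies:

(a) $\|E\|_F\le C\sigma\sqrt\gamma$;

(b) $\lambda_1(G)\le1.1\lambda_r(X)$;

(c) $\|E\|_2\le6\|E+\theta G\|_2$ for every $\theta\in(0,2]$.

*Proof.* (a) Let $U^*$ be the factor of $X^*$ nearest to $U$. Put $\Delta=U-U^*$ and $N=\Delta\Delta^\top$. Then $U\Delta^\top+\Delta U^\top=E+N$, and (2) gives

$$3\|\mathcal AE\|^2\le\|\mathcal AN\|^2+\langle\mathcal A^*w,2N+4E\rangle.$$

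Now use RIP and $\|N\|_F^2\le2\|E\|_F^2$ [3, Lemma 6].

(b) We may assume $\lambda_1(G)>0$. A top eigenvector $v$ of $G$ is then orthogonal to the range of $U$. In (2) take $\Delta=vz^\top$, where $z$ is a bottom right singular vector of $U$.

(c) Put $W=E+\theta G$, so that $X+\theta G=X^*+W$. Suppose $\lambda_1(G)>0$. Since $X$ and $G$ have orthogonal ranges, Weyl's inequality gives

$$\min\{\lambda_r(X),\theta\lambda_1(G)\}\le\lambda_{r+1}(X^*+W)\le\|W\|_2.$$

By (b), in all cases $\theta G\preceq3\|W\|_2$. Let $P$ project onto the range of $X$. Then $EP=WP$, and

$$0\preceq-P^\perp EP^\perp=\theta G-P^\perp WP^\perp\preceq4\|W\|_2.$$

Adding the blocks proves (c). ∎

The case $\sigma=0$ follows from (a), so we scale to $\sigma=1$. For a large absolute constant $C_1$, set

$$\eta=C_1\big(\gamma^2+r^{-1/2}+(r\log n/n)^{2/7}\big).$$

The last term is $O(r^{-1/2})$ when $r\le n^{1/3}$. It therefore suffices to prove $\|E\|_2\le C\sqrt\gamma\,\eta$.

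By (a), we may assume that $\eta$ is below any fixed absolute constant. In particular $n$ is large and $\gamma$ is small. Next, $E+G=(I-\frac1m\mathcal A^*\mathcal A)E+\frac1m\mathcal A^*w$, so (c) and RIP give $\|E\|_2\le C(\gamma+\sqrt{n/m})$. This settles the case $m\ge nr^2$. For the rest of the proof we thus have

$$m\le n^3,\qquad m\eta^2\ge n,\qquad m\eta^7\ge1.\tag{4}$$

The last inequality follows from $\eta^7\ge\eta^{7/2}\eta^4\ge(r/n)r^{-2}$.

We will bound the Kac–Rice integral by $e^{Cm\eta^2}$. The gradient density contributes a factor $e^{-m\phi(b)}$, and the Hessian contributes $e^{m\phi(b)}|\det(b-K)|$. What remains after cancellation counts critical points of PCA.

### 4.1 First order optimality

Fix $X$ with $0<\|E\|_F\le1$, and define

$$\tau^2=1+\|E\|_F^2,\qquad a=\frac{\|\rho\|^2}{m\tau^2},\qquad \Sigma=I-\frac{E\otimes E}{\tau^2}.$$

Let $\mathcal B$ be $\mathcal A$ followed by projection onto $\rho^\perp$. Let $\mathsf n_v$ be the density of $N(0,vI)$ on $\mathbb S^n$.

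**Lemma 4.2.** Given $\rho$, the operator $\mathcal B$ has $m-1$ independent $N(0,\Sigma)$ rows and is independent of $G$. For $a\in[\frac12,2]$ and any $b>0$, the joint density of $(a,G)$ is at most

$$Cm\,\mathsf n_v(G+bE)\exp\big(-m\phi(b)+\tfrac m2\phi(b^2/a)\big),\qquad v=a\tau^2/m.$$

*Proof.* Given $\rho$, the $A_i$ are independent with laws $N(-\rho_iE/\tau^2,\Sigma)$. This gives the first claim, and shows that $Y=G+aE$ has conditional law $N(0,v\Sigma)$.

We have $\det\Sigma=\tau^{-2}$ and $\Sigma^{-1}=I+E\otimes E$. Expanding the square gives

$$\|G+bE\|_F^2\le\langle Y,\Sigma^{-1}Y\rangle+(b-a)^2\tau^2.$$

So the conditional density of $G$ is at most $\tau\,\mathsf n_v(G+bE)e^{m(b-a)^2/(2a)}$. Since $ma\sim\chi_m^2$, the density of $a$ is at most $C\sqrt m\,e^{-m\phi(a)/2}$. Finally,

$$\frac{(b-a)^2}{2a}-\frac{\phi(a)}2=-\phi(b)+\frac{\phi(b^2/a)}2.\qquad∎$$

**Lemma 4.3 (Comparison with PCA).** For fixed $b,v>0$,

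$$\int_{\mathcal M}\int_{T^\perp}|\det(b-K)|\,\mathsf n_v(G+bE)\,dG\,dX\le2^n.$$

*Proof.* Consider the map $(X,G)\mapsto M=bX+G$. Differentiating $GX=0$ along $\xi\in T$ shows that the tangential part of $dG$ is $-K\xi$. Hence the Jacobian is $|\det(b-K)|$.

A matrix $M$ with simple spectrum has at most $\binom nr$ preimages, because $bX$ consists of $r$ of its eigenpairs. Also $G+bE=M-bX^*$, and $\mathsf n_v$ integrates to one. ∎

### 4.2 Second order optimality

Let $K$ have eigenvalues $k_1\ge\dots\ge k_d$, and put $k_*=\max\{k_1,\frac14\}$. Call $K$ *regular* if $k_1\le2$ and

$$\#\{j:k_j\ge k_*-h\}\le C_0\,nr\,h^{3/2}\qquad\text{for all }h\ge\eta.$$

Here $C_0$ is an absolute constant that does not depend on $C_1$.

**Lemma 4.4.** With probability at least $1-Ce^{-cn}$, every second order point has rank $r$ and a regular $K$.

*Proof.* Fix a nonzero symmetric $E$ of rank at most $2r$ with $\|E\|_F\le C\sqrt\gamma$. Let $\rho=w-\mathcal AE$, and let $\mu_j$ be the eigenvalues of $\mathcal A^*\rho/(\|\rho\|\sqrt{2n})$.

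By the proof of Lemma 4.2, $\mathcal A^*\rho/\|\rho\|$ can be coupled to a GOE matrix $Z$ within Frobenius distance $\|\rho\|\|E\|_F+|\langle Z,E\rangle|/\|E\|_F$. On $\mathcal G$ we have $\|\rho\|\asymp\sqrt m$. Rigidity, the Hoffman–Wielandt inequality and concentration therefore give

$$\sum_j(\mu_j-\bar\lambda_j)^2\le Cr\log n\tag{5}$$

on $\mathcal G$, except with probability $e^{-C'nr\log n}$. Here $C'$ can be made as large as we wish.

The matrices $E$ in question have an $n^{-4}$-net of size $e^{Cnr\log n}$ [2]. The operator norm of $\mathcal A$ is at most $n^2$, except with probability $e^{-n}$. Thus (5) holds for all such $E$ at once, and in particular at every second order point.

For $h\ge\eta$, (5) shows that at most $CC_1^{-7/2}nh^{3/2}$ indices have $|\mu_j-\bar\lambda_j|>h$. For $\eta\le h\le2$, the number of $\bar\lambda_j$ above $1-h$ is of order $nh^{3/2}$. Hence $\mu_1\ge1-2\eta$, and at most $Cnh^{3/2}$ indices have $\mu_j\ge(1-4h)\mu_1$.

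Since $\mu_1>0$, Lemma 4.1(b) gives rank $r$ and $k_1\le1.1$. For $h<\frac14$, the inequality $\lambda_j(G)/\lambda_i(X)\ge k_*-h$ implies $\mu_j\ge(1-4h)\mu_1$, which gives the required count. For $h\ge\frac14$, use $d\le nr$. ∎

The next lemma is proved in Appendix B.

**Lemma 4.5 (Hessian determinant).** Let $K$ be deterministic and regular. Let $S=\Gamma^\top\Gamma/m$, with $\Gamma\in\mathbb R^{m\times d}$ standard Gaussian. Suppose that on an event $\mathcal E$, random matrices $H$ and $\Xi\succeq0$ satisfy

$$\|S\|_2\le9,\qquad0\preceq H\preceq S-K+\Xi,\qquad\operatorname{tr}\Xi\le\eta.$$

Then for every $b_0\in[\frac12,\frac32]$,

$$\big(\mathbb E[(\det H)^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le e^{Cm\eta^2}\,\frac1\eta\int_{b_0}^{b_0+\eta}e^{\psi_K(b)}\,db.$$

*Proof of Theorem 3.1.* Define $Z_X$ by

$$\mathcal B^*\mathcal BE=\frac{\|\mathcal BE\|^2}{\|E\|_F^2}E+\|\mathcal BE\|Z_X.$$

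For fixed $X$ and given $(\rho,G)$, Lemma 4.2 shows that $Z_X$ is standard Gaussian on $E^\perp$. Hence

$$\Pr\big(\|Z_X\|_2>\sqrt{2n}+C_2\sqrt m\,\eta\ \big|\ \rho,G\big)\le e^{-C_2^2m\eta^2/2}.\tag{6}$$

Let $N_{\rm bad}$ count the critical points on $\mathcal M$ at which the event in (6) holds together with

$$0<\|E\|_F\le C\sqrt\gamma,\quad a\in[\tfrac12,2],\quad K\text{ regular},\quad H\succeq0,\quad\|H+K-I\|_2\le\delta.\tag{7}$$

By Lemmas 4.1 and 4.4, with the required probability every second order point with $E\ne0$ satisfies (7).

*The conditional Hessian.* At a critical point, $\mathcal A$ and $\mathcal B$ agree on $T$. By Lemma 4.2,

$$H+K=(I-\varsigma ee^\top)S_0(I-\varsigma ee^\top).$$

Here $e$ is a unit vector, $0\le\varsigma\le C\gamma$, and $mS_0$ is standard Wishart with $m-1$ degrees of freedom. Write $S_0e=\beta e+z$ with $z\perp e$. Under (7) we have $\|S_0-I\|_2\le C\sqrt\gamma$, so $\beta\ge\frac12$ and $\|z\|^2\le C\gamma$. Moreover,

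$$S_0-(H+K)\succeq\varsigma(\beta ee^\top+ez^\top+ze^\top)\succeq-\frac\varsigma\beta zz^\top.$$

The matrix $\Xi=\varsigma zz^\top/\beta$ has trace at most $C\gamma^2\le\eta$. Adding an independent Gaussian row gives $S\succeq S_0$, and $\|S\|_2\le9$ with conditional probability at least $\frac12$. So Lemma 4.5 applies, at the cost of a constant factor.

*The count.* The gradient is a submersion in $(\mathcal A,w)$ whenever $\rho\ne0$, so the Kac–Rice formula applies. Use Cauchy–Schwarz with (6), then Lemma 4.5 with $b_0=\sqrt a$, and then Lemma 4.2. For $b\in[\sqrt a,\sqrt a+\eta]$ we have $\phi(b^2/a)\le C\eta^2$. We obtain

$$\mathbb EN_{\rm bad}\le e^{(C-C_2^2/4)m\eta^2}\int_{1/2}^2\frac1\eta\int_{\sqrt a}^{\sqrt a+\eta}\int_{\mathcal M}\int_{T^\perp}|\det(b-K)|\,\mathsf n_v(G+bE)\,dG\,dX\,db\,da.$$

The variance $v$ depends on $X$, but it lies in $[\frac1{2m},\frac4m]$. So $\mathsf n_v\le2\sum_{v'}\mathsf n_{v'}$, where $v'$ runs over a fixed geometric grid of ratio $1+n^{-2}$ and size $O(n^2)$. By Lemma 4.3, the integral is at most $Cn^22^n$. By (4), $\mathbb EN_{\rm bad}\le e^{-n}$ once $C_2$ is large. With the required probability, then, $\|Z_X\|_2\le C\sqrt m\,\eta$ at every second order point with $E\neq0$.

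*The error.* Since $w=\rho+\mathcal AE$, we can write $w=\theta_0\rho+\mathcal BE$ with $\theta_0=1+\langle\mathcal AE,\rho\rangle/\|\rho\|^2$. Put $\beta_0=\|\mathcal BE\|^2/(m\|E\|_F^2)$. Applying $\mathcal A^*/m$ gives

$$\beta_0E+\theta_0G=\tfrac1m\mathcal A^*w-\tfrac1m\|\mathcal BE\|Z_X.$$

On $\mathcal G$ we have $|\langle\mathcal AE,\rho\rangle|\le Cm\sqrt\gamma\|E\|_F$, so both $\theta_0$ and $\beta_0$ equal $1+O(\sqrt\gamma)$. The right side has spectral norm at most $C\sqrt{n/m}+C\sqrt\gamma\,\eta\le C\sqrt\gamma\,\eta$. Lemma 4.1(c) finishes the proof. ∎

## 5 Necessity of $nr^{5/4}$ Measurements

When $X^*$ has rank one, the remaining $r-1$ columns of $U$ fit noise. They can do so in many stable ways, and one of these noticeably biases the estimate of the signal. The following proposition, proved in Appendix A, supplies these fits.

**Proposition 5.1.** Fix $r\ge1$, and let $nr/m\to\gamma\in(0,\gamma_0]$, where $\gamma_0$ is a small absolute constant. Let $y$ be deterministic with $\|y\|^2=m$. With probability tending to one, $F$ has at least $e^{cm\gamma^4}$ critical points on $\mathcal M$ with positive definite Hessians, Frobenius norms at most $1$, and pairwise distances at least $\sqrt\gamma$.

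*Proof of Theorem 3.2.* Take $\sigma=1$ and $X^*=\Lambda e_1e_1^\top$. Parametrize the part of $\mathcal M$ with $X_{11}>0$ by

$$X=\begin{pmatrix}\Lambda+t&v^\top\\v&Y+vv^\top/(\Lambda+t)\end{pmatrix},\qquad\xi=\begin{pmatrix}t&v^\top\\v&0\end{pmatrix},$$

where $Y\in\mathbb S^{n-1}$ is PSD of rank $r-1$. Note that $\|E\|_2\ge\|\xi e_1\|$.

Let $\mathcal A_0$ and $\mathcal A_1$ be the restrictions of $\mathcal A$ to the $\xi$ and $Y$ blocks. As $\Lambda\to\infty$, the objective converges locally in $C^2$ to

$$\|w-\mathcal A_0\xi-\mathcal A_1Y\|^2.$$

Nondegenerate minima of this limit persist for all large $\Lambda$. It suffices to find one with the required error, and then to choose a deterministic $\Lambda_n$ large enough.

Minimizing over $\xi$ gives $\xi(Y)=\mathcal A_0^+(w-\mathcal A_1Y)$. It leaves the objective $\|\Pi w-\Pi\mathcal A_1Y\|^2$, where $\Pi$ projects off the range of $\mathcal A_0$. Given $\mathcal A_0$ and $\Pi w$, this is the problem of Proposition 5.1, up to a scaling by $1+o(1)$. Its limiting ratio is $(r-1)/(\alpha-1)\asymp\gamma$. We get a set $\mathcal Y$ of $e^{cm\gamma^4}$ bounded nondegenerate minima at pairwise distances at least $c\sqrt\gamma$. Each $(\xi(Y),Y)$ is a nondegenerate minimum of the limit.

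Given $\mathcal A_0$, the pair $(\mathcal A_0^+w,\mathcal A_0^+\mathcal A_1)$ is independent of $(\Pi w,\Pi\mathcal A_1)$, and hence of $\mathcal Y$. With probability tending to one, all singular values of $\mathcal A_0$ are of order $\sqrt m$. So $\xi(Y)_{11}$ is conditionally a centered Gaussian process on $\mathcal Y$. Its variances are $O(1/m)$, and its increments have standard deviation at least $c\sqrt{\gamma/m}$. Sudakov's inequality and concentration give

$$\max_{Y\in\mathcal Y}\xi(Y)_{11}\ge c\sqrt{\gamma/m}\,\sqrt{m\gamma^4}=c\gamma^{5/2}$$

with probability tending to one.

For any single $Y$, the $n$-dimensional Gaussian vector $\xi(Y)$ has covariance at least $c/m$. Hence $\|\xi(Y)e_1\|\ge c\sqrt{n/m}$ with probability tending to one. Take the worse of these two minima. ∎

## 6 Conclusion

In Frobenius norm, order $nr$ Gaussian measurements make every local minimum of (1) minimax optimal. In spectral norm the corresponding number is of order $nr^{5/4}$. The proof uses Gaussianity and does not cover general RIP operators. We do not know whether the additional term for $r>n^{1/3}$ is needed.

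## A Proofs for Section 5

We prove Proposition 5.1. Here $\gamma$ denotes the limiting ratio. Asymptotics in $n$ may depend on $r$ and $\gamma$, while terms $O(\gamma^k)$ have absolute constants. "With high probability" means with probability tending to one. Set

$$p=2\gamma\big(1-\tfrac{15}4\gamma^2\big),\qquad s=1-p,\qquad\ell=\sqrt{p/s},\qquad\kappa=s\sqrt{2\gamma/p}.$$

For $S=\Gamma^\top\Gamma/m$, let $\bar S$ be $S$ with its eigenvalues clipped at $9$. The map $\Gamma\mapsto\bar S$ is $6/\sqrt m$-Lipschitz, because clipping singular values is projection onto a convex set.

### A.1 A model for the Hessian

Let $\Gamma$ be an $m\times nr$ standard Gaussian matrix. Let $K^\circ=I_r\otimes\kappa Z/\sqrt{2n}$, with $Z$ an independent GOE matrix. For $q=\kappa\cosh(\theta/2)$, the semicircle law gives the following limits in probability, locally uniformly in $\theta>0$:

$$\frac q{nr}\operatorname{tr}(q-K^\circ)^{-1}\to1+e^{-\theta},\qquad\frac1{nr}\log\det(q-K^\circ)\to\log\frac\kappa2+\frac{\theta+e^{-\theta}}2.$$

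Hence $q\psi_{K^\circ}'(q)/m\to D(\theta):=q+\gamma(1+e^{-\theta})-1$. At a zero of $D$ we have $s(1+\theta^2/8)\le q\le s+\gamma\theta$, so $\theta\le9\gamma$. In this range,

$$D(\theta)=\tfrac18(\theta-3\gamma)(\theta-5\gamma)+O(\gamma^3).\tag{8}$$

*Positive definiteness.* Take $\theta=4\gamma$, and let $g_0$ be the limit of $\frac1m\operatorname{tr}(q-K^\circ)^{-1}$. Since $D(4\gamma)<0$, there is $\epsilon>0$ with $(q+2\epsilon)(1+g_0)<1$. Apply Gordon's inequality with $\chi(\xi)=\sqrt{m(k+2\epsilon)_+}$, where $k=\xi^\top K^\circ\xi$.

When $k+2\epsilon\le0$, use $\|h\|<\|g\|$. Otherwise, two applications of Cauchy–Schwarz give

$$\frac{\langle h,\xi\rangle+\chi(\xi)}{\sqrt m}\le\sqrt{(g_0+o(1))(q-k)}+\sqrt{k+2\epsilon}\le\sqrt{(1+g_0+o(1))(q+2\epsilon)}.$$

The right side is bounded away from $1$. So $2\epsilon\preceq S-K^\circ\preceq4$ with high probability. This argument uses only the limiting spectrum and extreme eigenvalues of $K^\circ$.

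*The determinant.* Let $\operatorname{Log}$ be the logarithm with its argument clipped to $[\epsilon,10]$. The variable $\mathcal L=\operatorname{tr}\operatorname{Log}(\bar S-K^\circ)$ is $O(1)$-Lipschitz in $(\Gamma,Z)$. If $L_n$ is its median, then

$$\mathcal L=L_n+o(n)\ \text{with high probability},\qquad\mathbb Ee^{2\mathcal L}\le e^{2L_n+O(1)}.\tag{9}$$

By interlacing, $\operatorname{tr}\operatorname{Log}$ changes by $O(1)$ under a perturbation of bounded rank, or on deleting a bounded number of rows and columns. It changes by $o(n)$ under a perturbation of norm $o(1)$.

Define

$$\mu_n=e^{L_n}(4e/\kappa^2)^{nr/2}(s^2e^p)^{m/2}.$$

Apply Lemma B.1 conditionally on $Z$, with $\eta=\epsilon$. It shows that each subsequential limit of $\frac2m\log\mu_n$ equals

$$\gamma\theta+u-\log(q^2/s^2),\qquad u=q-s,$$

for some zero $\theta$ of $D$. At such a zero, $u=\gamma\theta+O(\gamma^3)$, and

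$$\frac{q^2}{s^2}=\frac{q^2}s+\frac{pq^2}{s^2}=1+u+\frac{u^2}s+\gamma\sinh\theta.$$

The limit is therefore $\gamma^2\theta^2-\gamma\theta^3/6+O(\gamma^5)$. By (8), this equals $\frac92\gamma^4$ or $\frac{25}6\gamma^4$, up to $O(\gamma^5)$. Thus, for large $n$,

$$\mu_n\ge e^{m\gamma^4}.\tag{10}$$

### A.2 First moment

Call a critical point $X\in\mathcal M$ a *well* if:

- its nonzero eigenvalues are within $1/n$ of $\ell/\sqrt r$;
- $\big|\|\mathcal AX\|^2-mp\big|\le1$ and $\epsilon\preceq H\preceq10$;
- $\mathcal A$ has $(4r,\frac12)$-RIP.

On a ball around a well whose radius does not depend on $n$, the chart (3) and its first three derivatives are bounded and have rank $O(r)$. So $F$ has bounded third derivatives there. This has two consequences. Distinct wells are separated by a distance independent of $n$. Also, if $\mathcal A$ changes by $o(\sqrt m)$ in operator norm, then $F$ changes by $o(1)$ in $C^2$, and a nondegenerate minimum remains within $o(1)$ of each well.

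Let $N$ be the number of wells. We evaluate its Kac–Rice integral up to factors $e^{o(n)}$.

The admissible $X$ form a thin neighborhood of a scaled Grassmannian, of volume $(4\pi e\ell^2/(nr))^{nr/2}$.

Put $z=\mathcal AX$. The gradient coordinate along $X$ vanishes on the sphere $\langle z,y-z\rangle=0$, and its $z$-derivative has constant nonzero length there. On the admissible band,

$$z=py+\sqrt{mps}\,\mathbf e+o(1),\qquad\mathbf e\perp y,\quad\|\mathbf e\|=1.\tag{11}$$

Integrating the density of $z$ over this band gives $(s^2e^p)^{m/2}$.

Given $z$, the other $d-1$ gradient coordinates are independent $N(0,\|\rho\|^2/m^2)$. Their density at zero is $(2\pi s/m)^{-nr/2}$. The product of these three factors is $\mu_ne^{-L_n}$.

It remains to treat the determinant. Up to a rotation of $\mathbb R^m$, the conditioned operator arises from a standard Gaussian one by two changes. The column along $X$ is rescaled by $\sqrt s+o(1)$, and the $T$-part of the row along $\rho$ is deleted. These changes have norm at most $C\sqrt{\gamma m}$, so RIP holds with high probability.

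The operator $K$ annihilates $X$. So $H$ is obtained from $S'-K$ by rescaling one row and column by $\sqrt s+o(1)$, where $mS'$ is Wishart with $m-1$ degrees of freedom. The matrix $K$ is independent of $S'$. With high probability it is within $o(1)$ of $(I_r\otimes\kappa Z'/\sqrt{2n})\oplus0$, where $Z'$ is GOE of size $n-r$. Section A.1 gives $\epsilon\preceq H\preceq10$ with high probability. By (9),

$$\mathbb EN=\mu_ne^{o(n)}.\tag{12}$$

### A.3 Second moment

Take distinct wells $X_1,X_2$, with range projections $P_1,P_2$ and unit residuals $\hat\rho_1,\hat\rho_2$. Let $x_1,\dots,x_r$ be the squared cosines of their principal angles. Let $\omega=\langle\mathbf e_1,\mathbf e_2\rangle$, with $\mathbf e_k$ as in (11). Put

$$Q=\frac1r\sum_ix_i,\qquad\beta=s+p\omega,\qquad\nu=\frac{s(1-\omega)}{1+\beta},\qquad J=\frac1r\sum_i\frac{(1-x_i)^2}{1-\beta x_i}.$$

Then $\langle\hat\rho_1,\hat\rho_2\rangle=\beta+o(1)$. By separation and RIP, $1-Q$ and $1-\beta$ are bounded below independently of $n$. All errors below are therefore uniform. We compare the Kac–Rice integral for pairs with the square of (12).

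*Angles.* For independent uniform subspaces and directions, the Jacobi and spherical densities show that $(x,\omega)$ has density at most

$$n^{O(1)}(1-\omega^2)^{(m-4)/2}\prod_ix_i^{-1/2}(1-x_i)^{(n-2r-1)/2}.$$

The other factors below are at most $e^{O(n)}$. So the region where $1+\omega$ or some $1-x_i$ is below $1/n$ is negligible. Elsewhere the angles contribute $e^{o(n)}(1-\omega^2)^{m/2}\prod_i(1-x_i)^{n/2}$.

*Gaussian normalization.* Fix $X_k$ and $z_k$, and put $Z_k=\mathcal A^*\hat\rho_k$. The constraints $\mathcal AX_k=z_k$ and $Z_kP_k=0$ are linear in $\mathcal A$. The covariance of $(\mathcal AX_1,\mathcal AX_2)$ contributes $(1-Q^2)^{-m/2}$.

The other constrained coordinates are $\langle Z_k,\xi\rangle$ for $\xi\in T_k\cap X_k^\perp$. Their conditional covariance is the Gram matrix of the tensors $\hat\rho_k\otimes\Pi\xi$, where $\Pi$ projects off $\operatorname{span}(X_1,X_2)$. This matrix is bounded below, because $1-\beta$ and $\|P_1^\perp P_2P_1^\perp\|_F^2=\sum_i(1-x_i)^2$ are. In particular, the submersion hypothesis holds.

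Apart from $O(1)$ coordinates, this matrix consists of $n-2r$ blocks of size two and correlation $\beta\sqrt{x_i}+o(1)$, for each $i$. It therefore contributes $e^{o(n)}\prod_i(1-\beta^2x_i)^{-n/2}$.

*Gaussian exponent.* The exponent is minus half the least squared Hilbert–Schmidt norm of an operator that satisfies the constraints. For two independent copies it would be $-ms$. We split $\mathbb R^m$ into $\operatorname{span}(\hat\rho_1,\hat\rho_2)$ and its complement, and suppress errors $o(m)$. By (11),

$$\langle z_1/\ell,\hat\rho_2\rangle=\langle z_2/\ell,\hat\rho_1\rangle=\zeta,\qquad\zeta^2=ms\nu(1-\beta^2).$$

On the complement, both unit matrices $P_k/\sqrt r$ map to the same vector, of squared length $ms(1-\nu)$. This part of the operator has squared norm at least $2ms(1-\nu)/(1+Q)$.

The other part has squared norm

$$\frac{\|Z_1\|_F^2+\|Z_2\|_F^2-2\beta\langle Z_1,Z_2\rangle}{1-\beta^2}.$$

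Compressing to the $r$ orthogonal principal planes can only decrease it. On plane $i$, $Z_k$ compresses to $t_{ki}v_{ki}v_{ki}^\top$, where $v_{ki}$ is the unit vector in that plane with $P_kv_{ki}=0$. The numerator is thus at least $\sum_{k,i}(1-\beta x_i)t_{ki}^2$. The constraints give $\sum_i(1-x_i)t_{ki}=\zeta\sqrt r$ for each $k$. By Cauchy–Schwarz, this part has squared norm at least $2ms\nu/J$.

*Determinants.* Let $\mathcal W$ be the common kernel of $P_1$ and $P_2$. Let $T_k'$ be the span of the matrices $uv^\top+vu^\top$ with $u\in\operatorname{range}P_k$ and $v\in\mathcal W$. It has bounded codimension in $T_k$.

Two blocks are orthogonal to all the constraints: the compression of $Z_k$ to $\mathcal W$, and the block of $\mathcal A$ from $T_k'$ to $\{\hat\rho_1,\hat\rho_2\}^\perp$. They remain independent standard Gaussians after conditioning. So, at a pair of wells, $\log\det H_k\le\mathcal L_k+o(n)$, where $\mathcal L_k$ has the law of $\mathcal L$. By (9) and Cauchy–Schwarz, the two determinants contribute at most $e^{2L_n+o(n)}$.

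Altogether, the expected number of pairs of distinct wells with $Q\ge Q_0$ is at most $\mu_n^2\exp\big(m\sup_{Q\ge Q_0}\Psi+o(n)\big)$, where

$$\Psi=\frac\gamma{2r}\sum_i\log\frac{1-x_i}{1-\beta^2x_i}+\Theta,\qquad\Theta=\frac12\log\frac{1-\omega^2}{1-Q^2}+s\Big(1-\frac{1-\nu}{1+Q}-\frac\nu J\Big).$$

**Lemma A.1.** If $\gamma_0$ is small enough, then $\Psi\le-c\gamma^4Q$ for all $x\in[0,1)^r$ and $|\omega|<1$.

*Proof.* Note that $1-\beta=p(1-\omega)\le2p$. Define

$$v_i=\frac{(1-\beta)x_i}{1-\beta x_i},\qquad V=\frac1r\sum_iv_i,\qquad A=\frac{1+\omega}{1+Q},\qquad B=\frac{s(1-\omega)}{\beta J}.$$

We have $\frac{1-x_i}{1-\beta^2x_i}=\frac{1-v_i}{1+\beta v_i}$. All Taylor coefficients of $\log\frac{1-v}{1+\beta v}$ are nonpositive, so Jensen's inequality gives

$$\Psi\le-\gamma\Big(\frac{1+\beta}2V+\frac{1+\beta^3}6V^3\Big)+\Theta.\tag{13}$$

The definitions give

$$1-Q=\beta J+(1-\beta)(1-V)=(1-\omega)(s/B+p-pV).\tag{14}$$

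Substituting this into $\Theta$, and using $1-\nu=\frac{1+\omega}{1+\beta}$, we get

$$2\Theta=\log A-(1-p+p\nu)(A-1)-\log(s/B+p-pV)-(s-p\nu)(B-1).$$

This is at most $-\phi(A)-\phi(B)+2p(1+A+B)$. Hence $\Psi\le-c$ unless both $A$ and $B$ are within $0.01$ of $1$. We assume from now on that they are.

Adding $1+Q=(1+\omega)/A$ to (14) gives $\frac{1-\nu}A+\frac\nu B=1+\frac{1-\beta}{1+\beta}V$. With this identity,

$$\begin{aligned}2\Theta={}&\Big[-\phi(A)+p(1-\nu)\frac{(A-1)^2}A\Big]+\Big[-\log\Big(\frac sB+p\Big)-s(B-1)+p\nu\frac{(B-1)^2}B\Big]\\&-\log\Big(1-\frac{pVB}{s+pB}\Big)-\frac{1-\beta}{1+\beta}pV.\end{aligned}$$

The first bracket is nonpositive. The second bracket and its $B$-derivative vanish at $B=1$, and its second derivative is $-B^{-2}+O(p)$. So it is at most $-0.48(B-1)^2$. The third term is at most $pV+pV|B-1|+0.53p^2V^2$. Maximizing over $B$ gives

$$\Theta\le\frac\beta{1+\beta}pV+0.53p^2V^2\le\frac{1+\beta}4pV+2.12\gamma^2V^2.$$

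By (13) and the choice of $p$,

$$\Psi\le-\gamma V\big(3.7\gamma^2-2.12\gamma V+0.33V^2\big)\le-\gamma^3V/4.$$

Finally, (14) gives $1-\beta Q\le2(1-\omega)$. By convexity, $V\ge\frac{(1-\beta)Q}{1-\beta Q}\ge pQ/2$. ∎

*Proof of Proposition 5.1.* Let $N'$ count ordered pairs of wells with $Q\ge\frac12$, including equal pairs. By (10), (12) and Lemma A.1,

$$\mathbb EN^2\le\mu_n^2e^{o(n)},\qquad\mathbb EN'\le\mu_n^2e^{-3cm\gamma^4}.$$

The Paley–Zygmund and Markov inequalities show that $N^2/N'\ge e^{cm\gamma^4}$ with probability at least $e^{-o(n)}$. On that event, Turán's theorem gives $e^{cm\gamma^4}$ wells with pairwise $Q<\frac12$. Their squared distances are at least $\ell^2-o(1)>1.9\gamma$.

By Gaussian isoperimetry, with high probability $\mathcal A$ is within Hilbert–Schmidt distance $o(\sqrt n)$ of an operator that has such wells. By Section A.2, each of these wells gives a nondegenerate minimum for $\mathcal A$ within distance $o(1)$. ∎

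## B Supporting Lemmas

Let $S=\Gamma^\top\Gamma/m$, with $\Gamma\in\mathbb R^{m\times d}$ standard Gaussian, and let $\bar S$ be as in Appendix A.

**Lemma B.1.** Let $m$ be large, $d\le m/2$ and $m^{-1/7}\le\eta\le1$. Let $K$ be symmetric with top eigenvalue $k_1$, and suppose that $\Pr(S-K\succeq\eta)\ge\frac12$. Then there is $q\in(0,1]$ with

$$q\ge k_1+\eta/4,\qquad|\psi_K'(q)|\le C\eta^{-3}.$$

Moreover, with probability at least $0.9$, we have $S=\bar S$, $S-K\succ\eta/2$, and

$$|\log\det(S-K)-\psi_K(q)|+|\operatorname{tr}(S-K)^{-1}-\operatorname{tr}(q-K)^{-1}|\le C\eta^{-3}.$$

*Proof.* By concentration, the event $\Omega=\{\|S\|_2<9,\ S-K\succ\eta/2\}$ fails with probability at most $Ce^{-cm\eta^2}$. This is smaller than any power of $1/m$. In particular, $k_1\le9$. For $t\ge0$, define by functional calculus

$$R_t=\big(\max\{\bar S-K,\eta/2\}+t\big)^{-1},\qquad q_t=1-\tfrac1m\mathbb E\operatorname{tr}(R_t\bar S),\qquad g_t=\mathbb E\operatorname{tr}R_t.$$

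The matrix $R_t$ is $Cm^{-1/2}(\eta+t)^{-2}$-Lipschitz in $\Gamma$, and it equals $(S-K+t)^{-1}$ on $\Omega$.

For deterministic symmetric $D$, Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}(DR_tS)=\mathbb E\big[\operatorname{tr}(DR_t)\big(1-\tfrac1m\operatorname{tr}(R_t\bar S)\big)\big]-\tfrac1m\mathbb E\operatorname{tr}(R_tDR_t\bar S)+O(\varepsilon_D).$$

Here $\varepsilon_D=\|D\|_F/(\sqrt m\,\eta(\eta+t))$, which absorbs the contribution of $\Omega^c$. The second term on the right is $O(\varepsilon_D)$. By the Gaussian Poincaré inequality, so is the covariance of the two factors in the first term. Using $R_t(S-K+t)=I$ on $\Omega$, we obtain

$$\mathbb E\operatorname{tr}(DR_tS)=q_t\,\mathbb E\operatorname{tr}(DR_t)+O(\varepsilon_D),\tag{15}$$

$$\operatorname{tr}D=\mathbb E\operatorname{tr}\big(DR_t(q_t+t-K)\big)+O(\varepsilon_D).\tag{16}$$

In (16), let $D$ project onto a top eigenvector of $K$. Since $0\prec R_t\preceq2/(\eta+t)$, we get $q_t+t-k_1\ge(\eta+t)/4$. Taking $D=(q_t+t-K)^{-1}$ then gives

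$$|g_t-\operatorname{tr}(q_t+t-K)^{-1}|\le C\eta^{-1}(\eta+t)^{-2}.\tag{17}$$

Taking $D=I$ in (15) gives $m(1-q_t)=q_tg_t+O(\eta^{-2})$. As $g_t\le m/\eta$, this implies $q_t\ge\eta/4$. Together with (17), it yields $|\psi_{K-t}'(q_t)|\le C\eta^{-3}$.

The function $q_t$ increases to $1$. The difference $\mathbb E\log\det R_t^{-1}-\psi_{K-t}(q_t)$ tends to zero as $t\to\infty$. Its derivative is bounded in absolute value by

$$C\eta^{-1}(\eta+t)^{-2}+C\eta^{-3}\,dq_t/dt.$$

So the difference is $O(\eta^{-3})$ at $t=0$. Finally, $\log\det R_0$ and $\operatorname{tr}R_0$ are $C\eta^{-2}$-Lipschitz in $\Gamma$. Concentration proves the lemma with $q=q_0$. ∎

*Proof of Lemma 4.5.* Let $t=(\eta-\operatorname{median}\lambda_{\min}(S-K))_+$, so that $0\le t\le3$. On $\mathcal E$ we have $\bar S-K\succeq-\eta$. By concentration,

$$\Pr(\mathcal E)\le\exp\big(-m(t-2\eta)_+^2/72\big).\tag{18}$$

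Apply Lemma B.1 to $K-t$. With the resulting $q$, put

$$u=q+t,\qquad g=\operatorname{tr}(u-K)^{-1},\qquad Y_0=\log\det(u-K)+m\phi(q)-tg.$$

*An upper bound on the moment.* Let $\chi(x)=\log\bar x-t/\bar x$, where $\bar x=\max\{x+t,\eta/2\}$. This function is nondecreasing and $C\eta^{-2}$-Lipschitz, and $\chi(x)\ge\log x$ for $x>0$. On $\mathcal E$, therefore,

$$\log\det H\le\operatorname{tr}\chi(\bar S-K)+C/\eta.$$

The trace is $C\eta^{-2}$-Lipschitz in $\Gamma$. By Lemma B.1, its median is $Y_0+O(\eta^{-3})$. Concentration, Cauchy–Schwarz, (18) and (4) give

$$\big(\mathbb E[(\det H)^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le\exp(Y_0-c_1mt^2+Cm\eta^2)\tag{19}$$

for an absolute constant $c_1>0$.

*Eigenvalues near $u$.* We claim that $u\ge k_*+\eta/4$. If $k_1\ge\frac14$, this is part of Lemma B.1. Otherwise $S-K\succeq\frac12$ with probability close to one. Lemma B.1 then gives $m(1/q-1)\le2d+C\eta^{-3}\le m$, so $u\ge q\ge\frac12$. This proves the claim. Regularity now implies

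$$\#\{j:u-k_j\le h\}\le8C_0\gamma m\,h^{3/2}\qquad\text{for all }h>0.\tag{20}$$

*A lower bound on $\psi_K$.* Let $b\in[b_0,b_0+\eta]$ and $h=|b_0-u|+\eta$, so that $h-2\eta\le|b-u|\le h$. We have $m\phi'(q)=-g+O(\eta^{-3})$, and $\phi''\ge\frac14$ on $(0,2]$. Hence

$$\psi_K(b)\ge Y_0+\frac m8(b-q)^2+\sum_jl_j(b)-C\eta^{-3},\qquad l_j(b)=\log\frac{|b-k_j|}{u-k_j}-\frac{b-u}{u-k_j}.$$

If $u-k_j>2h$, then $l_j(b)\ge-h^2/(u-k_j)^2$. Otherwise the average of $l_j$ over $b$ is at least $-\log(4eh/\eta)-h/(u-k_j)$. Summing dyadically with (20), the average of $\sum_jl_j$ is at least

$$-C\gamma mh^{3/2}\log(4eh/\eta)\ge-\frac{C\gamma}{\sqrt\eta}\,mh^2\ge-\frac C{\sqrt{C_1}}\,mh^2.$$

The last step uses $\eta\ge C_1\gamma^2$, and it is the source of the exponent $5/2$.

On the other hand, $b-u=(b-q)-t$ gives

$$c_1t^2+\tfrac18(b-q)^2\ge ch^2-C\eta^2.$$

For large $C_1$, the average of $\psi_K$ over $[b_0,b_0+\eta]$ is therefore at least $Y_0-c_1mt^2-Cm\eta^2$. Jensen's inequality and (19) complete the proof. ∎
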